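# THE STEIN EFFECT IN SYMMETRIC LOCATION–SCATTER FAMILIES FOR ARBITRARY QUADRATIC LOSS AND UNKNOWN SCATTER MATRIX

Claude

*Autonomous unpublished manuscript*

A sample of size $N$ is drawn from an unknown affine image of a known, centrally symmetric density on $\mathbb R^p$, $p\ge3$. The center is to be estimated under a given quadratic loss. Such a model need not have a best translation equivariant estimator. It is shown that *all* translation equivariant estimators are inadmissible when the density is $O(|x|^{-p-\nu})$ for some $\nu>0$ and one of two conditions holds. The first is that the density is continuous, spherical and positive at its center, and $N$ exceeds an explicit function of $p$ and $\nu$. The second is that the density has a smooth logarithm of moderate growth and $N$ is sufficiently large. The main step in the first case extends Gleser's (1986) normal-theory domination result to location and scatter statistics whose pivots have a known, rotation invariant law with enough moments. Neither independence nor the Wishart distribution is needed.

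*AMS subject classifications.* Primary 62C15; secondary 62H12, 62J07.
*Key words and phrases.* Inadmissibility, translation equivariance, elliptical distributions, seed function.

## 1. Introduction

Let $\xi_1,\dots,\xi_N$ be independent vectors in $\mathbb R^p$, $p\ge3$, with a known density $f$ such that $f(-x)=f(x)$. One observes

$$Y_i=\mu+A\xi_i,\qquad i=1,\dots,N,\tag{1.1}$$

where the center $\mu$ and the nonsingular matrix $A$ are unknown. An estimator $\delta$ of $\mu$ is judged by

$$R(\delta;\mu,A)=E[(\delta-\mu)'Q(\delta-\mu)],$$

with $Q$ known and positive definite. Throughout, $f$ is continuous and, for some $\nu>0$,

$$f(x)\le C(1+|x|)^{-p-\nu}.\tag{1.2}$$

Call $\delta$ *translation equivariant* if adding a vector to every observation adds that vector to $\delta$. The sample mean, the spatial and coordinatewise medians, the usual $M$-estimators, and posterior means for priors that are flat in $\mu$ all have this property.

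When $A$ is known, one such estimator is best. Stein (1956) proved it inadmissible for normal $f$, and Brown (1966) showed that the phenomenon is not tied to normality. When $A$ is unknown and $f$ is normal, estimators dominating the sample mean were found by Berger, Bock, Brown, Casella and Gleser (1977), Gleser (1979) and Berger and Haff (1983). Gleser (1986) gave a short proof, in which a "seed" function is adjusted until the normal and Wishart identities yield an unbiased estimate of the risk difference.

The exact results I know for other populations place restrictions on the scatter or on the loss. Brandwein and Strawderman (1991) and Cellier and Fourdrinier (1995) treat spherical errors with a residual vector. Fourdrinier, Strawderman and Wells (2003) allow an unknown covariance matrix, but use invariant loss and take the whole sample to be jointly elliptical. For independent nonnormal observations and a fixed $Q$, the comparisons of Wang, Tong, Cao and Miao (2014) and Hansen (2016) are asymptotic.

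Two obstacles stand in the way of an analogue of Brown's theorem for (1.1). First, the location and scatter statistics are dependent, and the normal and Wishart identities are lost. Second, the best equivariant estimator for a given $A$ generally changes with $A$. There is then no single estimator to improve upon, and an arbitrary measurable equivariant rule must be dealt with.

Both obstacles are overcome here in each of the following cases.

**(A)** The density $f$ is spherically symmetric, $f(0)>0$, and
$$N\ge p+10,\qquad \nu(N-2p+1)>2p^2-p+12 .$$

**(B)** The density $f$ is positive, $\ell=\log f$ is twice continuously differentiable,
$$|\ell(x)|+\|\nabla^2\ell(x)\|\le C(1+|x|)^a\quad\text{for some }0\le a<\nu,$$
and $N$ exceeds a number depending on $f$.

In either case there is a constant $c_*>0$, depending only on $f$ and $N$, such that to every translation equivariant $\delta$ there corresponds an estimator $\delta^*$ with

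$$R(\delta^*;\mu,A)\le R(\delta;\mu,A)-c_*\,\frac{\lambda_{\min}(A'QA)}{1+|A^{-1}\mu|^2}\qquad\text{for all }\mu,A.\tag{1.3}$$

Hence no translation equivariant estimator is admissible. (One whose risk is everywhere infinite is dominated by a constant.) If $f$ decays faster than every power, (A) requires only $N\ge\max(2p,p+10)$. For the trivariate Cauchy distribution it requires $N\ge33$. Case (B) covers, for example, independent logistic components and symmetric finite mixtures of normal distributions.

Section 2 shows that one suitable shrinkage function suffices to improve on all equivariant estimators. Section 3 constructs such a function from a seed, using rotation invariance in place of the Wishart identity, and settles case (A). Section 4 settles case (B).

## 2. The general method

The vectors $Q^{1/2}Y_i$ again follow the model (1.1), so we may take $Q=I_p$. Matrix norms are operator norms. The letters $C$ and $c$ denote positive constants that do not depend on $\mu$, $A$ or $\delta$.

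Following Fisher (1934), we condition on the configuration of the sample. Fix points $z^0=(z_1^0,\dots,z_N^0)$ in $\mathbb R^p$, of which the first $p$ are linearly independent. Assume that $z^0$ is *symmetric*, meaning that $(-z_1^0,\dots,-z_N^0)$ is a rearrangement of $z^0$. With probability one there is a unique representation

$$Y_i=\bar Y+Tz_i,\qquad z_i=z_i^0\ \ (i\le p),\qquad \textstyle\sum z_i=0,\tag{2.1}$$

with $T$ nonsingular. Write $\bar Y=\mu+Am$ and $T=AS$, so that $\xi_i=m+Sz_i$. The joint density of $m$, $S$ and $z_{p+1},\dots,z_{N-1}$ is a constant multiple of

$$q_z(m,S)=|\det S|^{N-p-1}\prod_{i=1}^N f(m+Sz_i).\tag{2.2}$$

The symmetry of $f$ and of $z^0$ gives

$$q_z(-m,-S)=q_z(m,S),\qquad q_{z^0}(m,-S)=q_{z^0}(m,S).\tag{2.3}$$

Unmarked integrals are taken over $(m,S)$. Put

$$\rho=(|m|^2+\|S\|^2)^{1/2},\qquad K=(1+\rho)^{12}(1+\|S^{-1}\|)^9,\qquad \eta(z)=\int K\,|q_z-q_{z^0}| .$$

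**LEMMA 1.** *Suppose that no affine hyperplane contains more than $n_0$ of the points $z^0_i$, and that*

$$N\ge p+10,\qquad \nu(N-n_0)>pn_0+12.\tag{2.4}$$

*Then $\int Kq_{z^0}<\infty$, and $\eta(z)\to0$ as $z\to z^0$.*

PROOF. The $(n_0+1)$th smallest of the numbers $|m+Sz_i^0|$ is continuous and positive on the compact set $\rho=1$. So for $z$ near $z^0$ and every $(m,S)$, at least $N-n_0$ of the numbers $|m+Sz_i|$ are at least $c\rho$. Also $|\det S|\le\rho^p$ and $|\det S|\,\|S^{-1}\|\le\rho^{p-1}$. Since $N-p-1\ge9$, (1.2) gives

$$Kq_z\le C(1+\rho)^{12+p(N-p-1)-(p+\nu)(N-n_0)}.$$

By (2.4), the right side is integrable in dimension $p+p^2$. The continuity of $f$ and dominated convergence complete the proof. □

Only three coordinates of $\delta$ will be altered. Let $\Pi=(I_3,0)$, and set

$$X=\Pi\bar Y,\qquad \theta=\Pi\mu,\qquad W=\Pi TT'\Pi',\qquad \Sigma=\Pi AA'\Pi'.$$

The matrix $O=\Sigma^{-1/2}\Pi A$ has orthonormal rows. With $u=Om$ and $V=OSS'O'$,

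$$X=\theta+e,\qquad e=\Sigma^{1/2}u,\qquad W=\Sigma^{1/2}V\Sigma^{1/2}.\tag{2.5}$$

Define

$$H=2(1+|u|^2+\|V\|),\qquad L=1+\|V^{-1}\|,$$

and note that $H^6L^{9/2}\le CK$. Let $\lambda_1\ge\lambda_2\ge\lambda_3$ and $\sigma_1\ge\sigma_2\ge\sigma_3$ be the eigenvalues of $W$ and $\Sigma$. Since $L^{-1}\Sigma\le W\le H\Sigma$ in the semidefinite ordering,

$$L^{-1}\le\lambda_j/\sigma_j\le H,\qquad j=1,2,3.\tag{2.6}$$

Sizes will be measured by a weight modelled on the shrinkage factor of Gleser (1986):

$$w(x,W)=\frac{\lambda_3}{1+x'W^{-1}x},\qquad w_0=w(\theta,\Sigma).$$

Let $w^*$ and $w_*$ be the largest and smallest values of $w(\theta+\tau e,W)$ for $|\tau|\le1$. Using (2.6) and the inequality $1+|x+y|^2\le2(1+|x|^2)(1+|y|^2)$, one finds

$$w^*\le H^3w_0,\qquad w^*\le4HLw_*,\qquad e'W^{-1}e\le HL.\tag{2.7}$$

Call a measurable $\mathbb R^3$-valued function $t(x,W)$ *regular* if it is continuously differentiable in $x$, with Jacobian matrix $\nabla t$, and

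$$|W^{1/2}t|\le Cw\,|W^{-1/2}x|,\qquad \|W^{1/2}(\nabla t)W^{1/2}\|\le Cw.\tag{2.8}$$

The first bound implies $|t|^2\le Cw$. The second controls the odd part

$$t_o=\tfrac12\{t(\theta+e,W)-t(\theta-e,W)\}=\tfrac12\int_{-1}^1\nabla t(\theta+\tau e,W)\,e\,d\tau .$$

Namely,

$$|W^{1/2}t_o|\le Cw^*|W^{-1/2}e|,\qquad |t_o'e|\le CH^4Lw_0.\tag{2.9}$$

Now let $\delta$ be translation equivariant. Then $\Pi\delta-X$ is a function of $(T,z)$. Let $d(T,z)$ be its odd part as a function of $T$. Given a set $U$ of configurations and a constant $c_1>0$, let $\delta^*$ agree with $\delta$ in the last $p-3$ coordinates, and put

$$\Pi\delta^*=X+d-c_1\,1_U(z)\,\gamma,\qquad \gamma=t(X,W)+w(X,W)W^{-1}d.\tag{2.10}$$

**THEOREM 1.** *Let the symmetric configuration $z^0$ satisfy the hypotheses of Lemma 1. Suppose that $t$ is regular and that, for some $c_0>0$,*

$$\int t(X,W)'e\;q_{z^0}\ \ge\ c_0w_0\qquad\text{for all }\mu,A.\tag{2.11}$$

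*Then $U$, $c_1$ and $c_*>0$ can be chosen so that (1.3) holds for every translation equivariant $\delta$.*

PROOF. Fix $(\mu,A)$. We may assume that $R(\delta;\mu,A)<\infty$. Under $(m,S)\mapsto(-m,-S)$, the vector $e+d$ changes sign, while the even part of $\Pi\delta-X$ does not. By (2.3), discarding that even part cannot increase the risk. It remains to compare $\Pi\delta^*$ with $X+d$.

Consider $z$ with $\eta(z)\le1$. For almost all such $z$, $\int|d|^2q_z<\infty$, and then all the integrals below converge absolutely. Write $w=w(X,W)$ and $D^2=d'W^{-1}d$. Since $w\le\lambda_3$, we have $|wW^{-1}d|^2\le wD^2\le|d|^2$. Therefore

$$\int|\gamma|^2q_z\le Cw_0+2\int wD^2q_z.\tag{2.12}$$

Next,

$$\gamma'(e+d)=t'e+wD^2+d'k,\qquad k=t(X,W)+wW^{-1}e.$$

By (2.3), $\int t'e\,q_z=\int t_o'e\,q_z$. Thus (2.9) and (2.11) give

$$\int t'e\,q_z\ge\{c_0-C\eta(z)\}w_0.\tag{2.13}$$

To handle $d'k$, let $\tilde q_z$ be the odd part of $q_z$ as a function of $S$. By (2.3), $\tilde q_z$ is also odd in $m$, and $\tilde q_{z^0}=0$. Now $d$ is odd in $S$ and free of $m$, while $k$ is even in $S$. Consequently

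$$\int d'k\,q_z=\int d'k\,\tilde q_z=\int d'k_o\,\tilde q_z,$$

where $k_o$ is the odd part of $k$ as a function of $m$. By (2.9), $|W^{1/2}k_o|\le Cw^*|W^{-1/2}e|$. Hence, by (2.7),

$$|d'k_o|\le\tfrac12w_*D^2+\frac{|W^{1/2}k_o|^2}{2w_*}\le\tfrac12wD^2+CH^5L^2w_0 .$$

Both $wD^2$ and $K$ are even in $S$. It follows that $\int wD^2|\tilde q_z|\le\int wD^2q_z$ and $\int K|\tilde q_z|\le\eta(z)$. Together with (2.13), this yields

$$\int\gamma'(e+d)\,q_z\ge\{c_0-C\eta(z)\}w_0+\tfrac12\int wD^2q_z.\tag{2.14}$$

By Lemma 1, there is a bounded neighborhood $U$ of $z^0$ on which $\eta(z)\le1$ and $C\eta(z)\le c_0/2$. Take $c_1\le\frac12$ small enough. Then (2.12) and (2.14) show that, for almost all $z\in U$,

$$\int\{|e+d-c_1\gamma|^2-|e+d|^2\}\,q_z\le-\tfrac12c_1c_0w_0 .$$

Integrate over $U$. Since $\sigma_3\ge\lambda_{\min}(A'A)$ and $\theta'\Sigma^{-1}\theta=|OA^{-1}\mu|^2\le|A^{-1}\mu|^2$, the result is (1.3). □

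The second term of $\gamma$ is what allows $\delta$ to be arbitrary. Near a symmetric configuration, a departure $d$ from the sample mean is of almost no use for any $A$. The gain from shrinking $d$ pays for its interference with $t$.

## 3. Elliptical populations

Set the sampling model aside for the moment. Let $X$ and $W$ be given by (2.5), where $u\in\mathbb R^3$ and the positive definite matrix $V$ have any fixed joint distribution satisfying

$$\begin{gathered}(\Gamma u,\Gamma V\Gamma')\sim(u,V)\quad\text{for all orthogonal }\Gamma,\\ P(u\ne0)>0,\qquad E[H^6L^{9/2}]<\infty.\end{gathered}\tag{3.1}$$

We seek a regular $t$ with $E[t'e]\ge cw_0$. Regularity forces $t$ to depend unequally on the eigenvalues of $W$. This in turn makes the contributions of the three principal axes of $\Sigma$ to $E[t'e]$ unequal. In the normal case, Gleser's adjustment of the seed restores the balance. Here the adjustment comes from a triangular system of linear equations.

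Let $V_k$ be the leading $k\times k$ block of $V$, and let $V^{(k)}$ be $V_k^{-1}$ bordered by zeros to size $3\times3$. For $s=(s_1,s_2,s_3)$, with $s_4=0$ and $\det V_0=1$, let

$$\Delta_s(V)=\prod_{k=1}^3(\det V_k)^{s_k-s_{k+1}}=\prod_{k=1}^3\left(\frac{\det V_k}{\det V_{k-1}}\right)^{s_k}$$

be the usual generalized power function. Define

$$M_{jk}(s)=E[\Delta_s(V)\,u_j\,(V^{(k)}u)_j],\qquad j,k=1,2,3.$$

Let $\mathcal S$ be the compact set of $s$ whose positive entries sum to at most $4$ and whose negative entries sum to at least $-3$. Each ratio $\det V_k/\det V_{k-1}$ lies in $[L^{-1},H]$. So for $s\in\mathcal S$ the integrand is at most $H^5L^4$ in absolute value. By (3.1), $M(s)$ is finite and continuously differentiable on a neighborhood of $\mathcal S$.

**LEMMA 2.** *On a neighborhood of $\mathcal S$, the equations*

$$\sum_{k=1}^3M_{jk}(s)\,\alpha_k(s)=1,\qquad j=1,2,3,\tag{3.2}$$

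*have a unique solution, which is continuously differentiable. If $k\le2$ and $s_k=s_{k+1}$, then $\alpha_k(s)=0$.*

PROOF. Clearly $M_{jk}=0$ for $j>k$, so the first assertion follows once $M_{kk}>0$. Write $\Delta_s(V)=F(V_k)G(V)$, where $F$ collects the minors of order less than $k$. The factor $G$ is unchanged by orthogonal transformations $\Gamma$ of the first $k$ coordinates. Put $v=(u_1,\dots,u_k)'$, and let $\Gamma_k$ be the last row of $\Gamma$. Averaging over $\Gamma$ gives

$$M_{kk}=E[G(V)\,v'P(V_k)V_k^{-1}v],\qquad P(V_k)=\int F(\Gamma V_k\Gamma')\,\Gamma_k'\Gamma_k\,d\Gamma .$$

The matrix $P(V_k)$ is positive definite, and $P(\Gamma V_k\Gamma')=\Gamma P(V_k)\Gamma'$. Apply this identity to the reflections along the vectors of an orthonormal eigenbasis of $V_k$. It shows that $P(V_k)$ is diagonal in that basis. Hence $P(V_k)V_k^{-1}$ is positive definite. By (3.1), $v\neq0$ with positive probability, and so $M_{kk}>0$.

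If $s_k=s_{k+1}$, then $\Delta_s$ is unchanged when coordinates $k$ and $k+1$ are exchanged. Thus $M_{kl}=M_{k+1,l}$ for $l>k$. Subtracting equation $k+1$ of (3.2) from equation $k$ leaves $M_{kk}\alpha_k=0$. □

The scalar seed is chosen to resemble a power function over long ranges of its arguments. For $0<\epsilon<1$ and $r>0$, let

$$b(\lambda,r)=\Big(\sum\lambda_j^{-\epsilon}\Big)^{-4/\epsilon}\Big(\sum\lambda_j^{\epsilon}\Big)^{-2/\epsilon}\Big(\epsilon r^\epsilon+\sum\lambda_j^\epsilon\Big)^{-1/\epsilon}.$$

Its local exponents are

$$s_j=\frac{\partial\log b}{\partial\log\lambda_j}\quad(j=1,2,3),\qquad s_0=-\frac{\partial\log b}{\partial\log r}=\frac{\epsilon r^\epsilon}{\epsilon r^\epsilon+\sum\lambda_j^\epsilon}.$$

Direct differentiation shows that $s=(s_1,s_2,s_3)\in\mathcal S$ and $0<s_0<1$. It also shows that the second derivatives of $\log b$ in the variables $\log\lambda_j$, $\log r$ are uniformly $O(\epsilon)$, and that

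$$|s_k-s_{k+1}|\le7\epsilon\log(\lambda_k/\lambda_{k+1}),\qquad k=1,2.\tag{3.3}$$

Let $\zeta_1=(\lambda_1\lambda_2)^{1/2}$, $\zeta_2=(\lambda_2\lambda_3)^{1/2}$ and $\zeta_3=0$. Define

$$\begin{gathered}B(W,r)=b(\lambda,r)\sum_{k=1}^3\alpha_k\big(s(\lambda,r)\big)\,(W+\zeta_kI)^{-1},\\ h(x,W)=B(W,\,|x|^2+\operatorname{tr}W)\,x .\end{gathered}\tag{3.4}$$

Finally, put $r_0=|\theta|^2+\operatorname{tr}\Sigma$ and $b_0(\theta,\Sigma)=b(\sigma,r_0)$.

**LEMMA 3.** *If $\epsilon$ is small enough, then $E[h(X,W)'e]\ge\frac12b_0(\theta,\Sigma)$ for all $\theta$ and $\Sigma$.*

PROOF. The function $h$ is orthogonally equivariant, so we may assume that $\Sigma=\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3)$. Write $h'e=\sum_jX_j(Be)_j$. Each term is integrable, because $|X|\,\|B\|$ is bounded by a multiple of $\lambda_3^{1/2}$ for fixed $\epsilon$.

Fix $j$. Let $x$ be the vector $X$ with its $j$th coordinate replaced by $\theta_j+\tau e_j$. Put

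$$r=|x|^2+\operatorname{tr}W,\qquad \varphi(\tau)=x_j\{B(W,r)e\}_j .$$

Reflection of the $j$th axis preserves the distribution of $(e,W)$ and carries $\varphi(1)$ to $-\varphi(-1)$. Therefore $E\varphi(1)=\frac12E\int_{-1}^1\varphi'(\tau)\,d\tau$, and

$$E[h'e]=\frac12\sum_{j=1}^3E\int_{-1}^1e_j\left\{\left(B+2x_j^2\,\frac{\partial B}{\partial r}\right)e\right\}_jd\tau.\tag{3.5}$$

This is a symmetrization identity of the zero-bias type; compare Fathi, Goldstein, Reinert and Saumard (2022). By Lemma 2, $r\,\partial\alpha_k/\partial r=O(\epsilon)$. So the $j$th integrand in (3.5), divided by $b_0$, equals

$$\frac b{b_0}\sum_{k=1}^3\left\{\Big(1-\frac{2s_0x_j^2}r\Big)\alpha_k(s)+O(\epsilon)\right\}u_j\{(V+\zeta_k\Sigma^{-1})^{-1}u\}_j.\tag{3.6}$$

Since $|x-\theta|^2\le|u|^2\operatorname{tr}\Sigma$, we have $(HL)^{-1}\le r/r_0\le H$. Each factor of $b$ is monotone and homogeneous, so (2.6) gives $b/b_0\le H^5L^3$. Thus (3.6) is bounded in absolute value by $CH^6L^4$, with $C$ independent of $\epsilon$.

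Suppose the lemma is false. Then the inequality fails along a sequence $(\epsilon,\theta,\Sigma)$ with $\epsilon\to0$. Pass to a subsequence along which

$$s(\sigma,r_0)\to s^*,\qquad s_0(\sigma,r_0)\to s_0^*,\qquad \theta_j^2/r_0\to\pi_j,$$

and along which each of $|\theta|^2/\sigma_1$, $\sigma_1/\sigma_2$ and $\sigma_2/\sigma_3$ either is bounded or tends to infinity.

Fix $(u,V,\tau)$. The quantities $\log(\lambda_k/\sigma_k)$ and $\log(r/r_0)$ stay bounded. Hence $s\to s^*$, $s_0\to s_0^*$, and

$$\log\frac b{b_0}=\sum_{k=1}^3(s_k^*-s_{k+1}^*)\log\frac{\lambda_1\cdots\lambda_k}{\sigma_1\cdots\sigma_k}-s_0^*\log\frac r{r_0}+o(1).\tag{3.7}$$

If $|\theta|^2/\sigma_1$ is bounded, then $s_0(\sigma,r_0)\le\epsilon(r_0/\sigma_1)^\epsilon\to0$, so $s_0^*=0$. Otherwise $r/r_0\to1$ and $x_j^2/r\to\pi_j$. In both cases,

$$s_0^*\log(r/r_0)\to0,\qquad s_0x_j^2/r\to s_0^*\pi_j .$$

Next let $k\le2$. If $\sigma_k/\sigma_{k+1}$ is bounded, then $s_k^*=s_{k+1}^*$ by (3.3), and $\alpha_k(s^*)=0$ by Lemma 2. The $k$th terms of (3.6) and (3.7) then vanish in the limit. If instead $\sigma_k/\sigma_{k+1}\to\infty$, then

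$$(V+\zeta_k\Sigma^{-1})^{-1}\to V^{(k)},\qquad \frac{\lambda_1\cdots\lambda_k}{\sigma_1\cdots\sigma_k}\to\det V_k.\tag{3.8}$$

The first limit follows by block inversion, because $\zeta_k/\sigma_k\to0$ and $\zeta_k/\sigma_{k+1}\to\infty$. For $k=1$, the second follows from $W/\sigma_1\to\operatorname{diag}(V_{11},0,0)$. For $k=2$, it follows from

$$\sigma_3W^{-1}\to\operatorname{diag}(0,0,\det V_2/\det V)$$

and $\det W=\det\Sigma\det V$. For $k=3$, both relations in (3.8) hold as identities.

Thus (3.6) converges pointwise to

$$(1-2s_0^*\pi_j)\,\Delta_{s^*}(V)\sum_k\alpha_k(s^*)\,u_j(V^{(k)}u)_j .$$

By dominated convergence and (3.2),

$$E[h'e]/b_0\ \to\ 3-2s_0^*\sum_j\pi_j\ \ge\ 1,$$

which is a contradiction. □

Fix such an $\epsilon$. The lower bound $b_0$ is much smaller than $w_0$ when $\Sigma$ is ill conditioned. However, positivity of $E[h'e]$ survives linear changes of coordinates, so transformed copies of $h$ may be added together. Let $dg$ be Haar measure on the unimodular group $SL(3,\mathbb R)$, and define

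$$t(x,W)=\int\|g\|^{-2}\,g'\,h(gx,\,gWg')\,dg.\tag{3.9}$$

**THEOREM 2.** *Under (3.1), the function (3.9) is regular, and $E[t(X,W)'e]\ge cw_0$ for all $\theta$ and $\Sigma$. Consequently, for all small $c_1>0$, the estimator $X-c_1t(X,W)$ has smaller mean squared error than $X$ at every $(\theta,\Sigma)$.*

PROOF. Let $\kappa(W)=\lambda_1/\lambda_3$ and $r=|x|^2+\operatorname{tr}W$. With $\epsilon$ fixed, $b$ lies between two constant multiples of $\lambda_3^4\lambda_1^{-2}r^{-1}$. Since $r\ge\lambda_3(1+x'W^{-1}x)$, it follows that $b\le C\kappa^{-2}w$. From (3.4),

$$|W^{1/2}h|\le Cb\,|W^{-1/2}x|$$

and

$$\|W^{1/2}(\nabla h)W^{1/2}\|\le Cb\{1+r^{-1}|W^{-1/2}x|\,|W^{1/2}x|\}\le Cb\,\kappa^{1/2}.$$

So $h$ satisfies (2.8) with $C$ replaced by $C\kappa(W)^{-3/2}$.

Under $(x,W)\mapsto(gx,gWg')$, the quantity $x'W^{-1}x$ is unchanged. Moreover, $gW^{1/2}=(gWg')^{1/2}\Gamma$ for an orthogonal $\Gamma$, and $\lambda_{\min}(gWg')\le\|g\|^2\lambda_{\min}(W)$. Hence the integrand of (3.9), as a function of $(x,W)$, satisfies (2.8) with $C$ replaced by $C\kappa(gWg')^{-3/2}$.

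By invariance of Haar measure, $\int\kappa(gWg')^{-3/2}dg$ does not depend on $W$. To see that it is finite, take $W=I$ and let $a_1\ge a_2\ge a_3$ be the logarithms of the singular values of $g$. In these coordinates Haar measure has density proportional to $\prod_{i<j}\sinh(a_i-a_j)$ on the plane $\sum a_i=0$; see Helgason (1984, Chapter I, Theorem 5.8). This product is at most $\exp\{2(a_1-a_3)\}=\kappa(gg')$, so the integral converges. Differentiation under the integral in (3.9) is therefore permitted, and $t$ is regular.

By (3.1), the pair $(gX,gWg')$ is distributed as in (2.5) with parameters $(g\theta,g\Sigma g')$. Fubini's theorem and Lemma 3 give

$$E[t'e]\ge\tfrac12\int\|g\|^{-2}\,b_0(g\theta,g\Sigma g')\,dg .$$

Put $v=(\det\Sigma)^{1/3}$. Retain only those $g$ of the form $g_1v^{1/2}\Sigma^{-1/2}$, with $g_1$ in a fixed compact neighborhood of the identity. The Haar measure of this set does not depend on $\Sigma$. On it,

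$$\|g\|^{-2}\ge c\,\sigma_3/v,\qquad b_0(g\theta,g\Sigma g')\ge cv/(1+\theta'\Sigma^{-1}\theta).$$

This proves that $E[t'e]\ge cw_0$. The last assertion follows because $E|t|^2\le Cw_0E[H^3]$ by (2.7). □

Theorem 2 applies to three coordinates of any affine equivariant pair of location and scatter statistics from a sample with known spherical error law, provided that the nondegeneracy and moment conditions in (3.1) hold. To reach every translation equivariant estimator, we apply it conditionally.

**THEOREM 3.** *In the model (1.1)–(1.2), with $p\ge3$, suppose that (A) holds. Then (1.3) holds, and every translation equivariant estimator is inadmissible.*

PROOF. Condition (A) implies that $n=\lfloor N/2\rfloor\ge p$. Let $z^0$ consist of $a_1,\dots,a_n,-a_1,\dots,-a_n$, together with the origin if $N$ is odd. Choose the $a_i$ generically. Then any $p$ of them are linearly independent, and no $p+1$ points $\pm a_i$ with distinct indices lie in an affine hyperplane.

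A hyperplane through the origin contains at most $2p-1$ points of $z^0$, and any other hyperplane contains at most $p$. So (A) gives (2.4) with $n_0=2p-1$.

Since $f(0)>0$, Lemma 1 shows that $q_{z^0}$ can be normalized to a probability density. This density is invariant under $(m,S)\mapsto(\Gamma m,\Gamma S)$ for all orthogonal $\Gamma$. Under it, the distribution of $(u,V)=(Om,OSS'O')$ does not depend on $O$ and satisfies (3.1). Theorem 2 supplies (2.11), and Theorem 1 applies. □

## 4. General symmetric populations

Lemma 2 depends on rotation invariance. Without it, we choose $z^0$ so that the conditional distribution is concentrated enough for no adjustment to be needed. Take

$$t(x,W)=w(x,W)\,W^{-1}x.\tag{4.1}$$

This is Gleser's seed with $b(W)=\lambda_{\min}(W)$ and with $1$ added to the denominator. It is regular, since

$$W^{1/2}(\nabla t)W^{1/2}=w\left\{I-\frac{2W^{-1/2}xx'W^{-1/2}}{1+x'W^{-1}x}\right\}.\tag{4.2}$$

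**THEOREM 4.** *In the model (1.1)–(1.2), with $p\ge3$, let $f$ satisfy the smoothness and growth conditions in (B). Then for all sufficiently large $N$, (1.3) holds and every translation equivariant estimator is inadmissible.*

PROOF. Let $\xi$ have density $f$, and put $J=-E[\nabla^2\ell(\xi)]$. Integrate the identity $\nabla^2f=f(\nabla^2\ell+\nabla\ell\,\nabla\ell')$ against smooth cutoff functions increasing to $1$. This shows that $J=E[\nabla\ell\,\nabla\ell']$. That matrix is positive definite, because a density cannot be constant in a direction. Replacing $\xi$ by $J^{1/2}\xi$ leaves the family of distributions unchanged and affects only the constant in (1.3). So assume $J=I$.

*Choice of configuration.* Form $z^0$ as in the proof of Theorem 3, now using a realization of independent vectors $a_1,a_2,\dots$ with density $f$. We use the uniform strong law of large numbers (Jennrich, 1969, Theorem 2). For continuous $F$ with $|F(x)|\le C(1+|x|)^a$, it gives almost surely

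$$N^{-1}\sum_iF(m+Sz_i^0)\to E[F(m+S\xi)],\tag{4.3}$$

uniformly on compact sets of $(m,S)$.

Let $\beta=\nu/\{2(p+\nu)\}$ and $F_c(x)=\min\{1,(2-|x|/c)_+\}$. By Dini's theorem, there is a $c>0$ such that $E[F_c(m+S\xi)]\le\beta/2$ whenever $\rho=1$. Fix a realization for which $a_1,\dots,a_p$ are linearly independent and (4.3) holds for $F_c$, $\ell$ and $\nabla^2\ell$. In the rest of the proof, constants do not depend on $N$.

For large $N$ and every $(m,S)\ne0$, at most $\beta N$ indices satisfy $|m+Sz_i^0|\le c\rho$. In particular, Lemma 1 applies for large $N$ with $n_0=\lfloor\beta N\rfloor$. Also, by (1.2),

$$\Phi_N(m,S):=|\det S|\prod_if(m+Sz_i^0)^{1/N}\le C|\det S|\,(1+\rho)^{-p-\nu/2}.\tag{4.4}$$

Note that $q_{z^0}=|\det S|^{-p-1}\Phi_N^N$.

*Concentration.* This step follows the consistency argument of Wald (1949). Uniformly on compact sets, $\Phi_N$ converges to the continuous function

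$$\Phi(m,S)=|\det S|\exp E[\ell(m+S\xi)] .$$

By Jensen's inequality, $\Phi(m,S)\le\Phi(0,I)$, with equality exactly when $|\det S|f(m+Sx)=f(x)$ for all $x$. Equality forces $m=0$, since a density has only one center of symmetry. It also forces $S'JS=J$, so that $S$ is orthogonal. Thus the maximizers form a set $\{0\}\times\mathcal G$, with $\mathcal G$ a compact set of orthogonal matrices.

For $0<\epsilon<\frac14$, let

$$G_\epsilon=\{(m,S):|m|<\epsilon,\ \operatorname{dist}(S,\mathcal G)<\epsilon\},\qquad Z_N=\int_{G_\epsilon}q_{z^0}.$$

By (4.4) and the uniform convergence, there is a $\psi<\Phi(0,I)$ such that $\Phi_N\le\psi$ outside $G_\epsilon$ for large $N$. Fix $N_1\ge p+10$ with $\nu N_1>24$. By (4.4) and the calculation in Lemma 1, $\int K|\det S|^{-p-1}\Phi_N^{N_1}$ is bounded in $N$. The integral of $Kq_{z^0}$ outside $G_\epsilon$ is therefore $O(\psi^N)$.

On the other hand, integration over a small neighborhood of $(0,I)$ gives $Z_N\ge c\psi_1^N$ for some $\psi_1>\psi$. Hence, for each fixed $\epsilon$,

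$$\int_{G_\epsilon^c}Kq_{z^0}=o(Z_N/N).\tag{4.5}$$

*The conditional second moments.* On $\{0\}\times\mathcal G$ we have $E[\nabla^2\ell(m+S\xi)]=-I$. So, given $\omega>0$, if $\epsilon$ is small and then $N$ is large, the Hessian of $N^{-1}\log q_{z^0}$ in $m$ is within $\omega$ of $-I$ throughout $G_\epsilon$. By (2.3), $q_{z^0}$ is even in $m$. Taylor's theorem gives, on $G_\epsilon$,

$$\exp\{-\tfrac12N(1+\omega)|m|^2\}\le\frac{q_{z^0}(m,S)}{q_{z^0}(0,S)}\le\exp\{-\tfrac12N(1-\omega)|m|^2\}.$$

Choose $\omega$ so that both numbers $(1\pm\omega)^{-p/2-1}(1\mp\omega)^{p/2}$ lie in $(0.9,1.1)$. Integrate first over $m$ and then over $S$. For large $N$,

$$0.9\,I\le\frac N{Z_N}\int_{G_\epsilon}mm'\,q_{z^0}\le1.1\,I.\tag{4.6}$$

The same bounds hold with $u=Om$ in place of $m$, whatever $O$ may be.

*Verification of (2.11).* On $G_\epsilon$ we have $|u|\le\epsilon$ and $\|V-I\|\le3\epsilon$. Put $y=\Sigma^{-1/2}\theta$. By (4.2),

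$$t_o'e=w_0\left\{|u|^2-\frac{2(u'y)^2}{1+|y|^2}+O(\epsilon)|u|^2\right\}\qquad\text{on }G_\epsilon,$$

uniformly in $\mu$ and $A$. Outside $G_\epsilon$, (2.9) gives $|t_o'e|\le CKw_0$. Thus (4.5) and (4.6) yield

$$\int t'e\,q_{z^0}=\int t_o'e\,q_{z^0}\ge\frac{w_0Z_N}N\{2.7-2.2-O(\epsilon)-o(1)\},$$

again uniformly in $\mu$ and $A$. Fix $\epsilon$ small and then take $N$ large. This proves (2.11), and Theorem 1 applies. □

The restriction $p\ge3$ cannot be removed. For normal $f$ and $p\le2$, the sample mean is admissible at each fixed $A$ (Stein, 1956). By strict convexity of the loss, any estimator at least as good must then equal it almost everywhere.

The other restrictions are not claimed to be sharp. The proofs do not cover asymmetric populations or very small samples, and the sample size in Theorem 4 is not explicit. The estimator (2.10) depends on $f$ and shrinks only near one configuration, so the constant $c_*$ may be very small.
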